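\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TV}{TV}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\normal}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\shat}{\widehat s}
\newcommand{\fhat}{\widehat f}
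\newcommand{\dd}{\mathrm d}
\newcommand{\KL}[2]{\mathsf{KL}(#1\Vert #2)}
\newcommand{\kl}[2]{\mathsf{kl}(#1\Vert #2)}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\ent}{\mathsf h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\Rs}{R_{\mathsf{samp}}}
\newcommand{\Rest}{R_{\mathsf{est}}}
\newcommand{\ScoreErr}[2]{\mathsf{ScoreError}_{#1}(#2)}

\title{Unavoidable error accumulation with an imperfect score:\\ sharp limits for sampling and estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giapitzakis, Moitra, Risteski and Rohatgi showed that the reverse diffusion, run for time $T$ with a score of $L^2$ error $\eps$, matches every bounded statistic of conditioned Poincar\'e constant at most $K$ up to error $O(\eps\sqrt{\log K}+\eps^2T)$. Under a global Poincar\'e inequality, they also showed that an inefficient sampler can remove the term $\eps^2T$.

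We prove that no sampler can remove this term from their general theorem. The minimax error is $1-e^{-\eps^2T}\pm O(\eps\sqrt{\log K})$, and the reverse SDE attains it. The lower bound allows unlimited computation. It holds for mixtures of unit-variance Gaussians on the line, with a learned score that is the exact score of another such mixture.

The answer changes if the statistic is announced in advance. The minimax error is then of order $\min\{1,\eps\sqrt{\log(K/\beta)/\beta}\}$, where $\beta<1/2$ has binary entropy $\log2-\eps^2T$. For fixed $K$ and $\eps\to0$, it jumps from $0$ to the trivial value $1/2$ at $\eps^2T=\log2$. Finally, we show that the rate $\eps\sqrt{\log K}$ for total variation is optimal already in dimension one. The earlier lower bound needed dimension of order $\log K$.
\end{abstract}

\section{Introduction}

A diffusion model represents a distribution $p$ by estimates of its score at many noise levels. Each estimate is slightly wrong, and a sampler uses all of them. When the output is inaccurate, there are two possible explanations. The sampler may have amplified errors that a better algorithm would have corrected. Or the estimates may be equally consistent with several very different distributions, in which case no algorithm can help.

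This paper decides between these explanations for the statistic-specific guarantees recently introduced by Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR}.

\subsection{Background and main questions}

Suppose that the learned score has mean squared error at most $\eps^2$ at each time. Let $\widehat p$ be the output law of the learned reverse SDE with horizon $T$, started from the standard Gaussian $\gamma$. The usual analysis charges $\eps\sqrt T$ in total variation for the score error \cite{CCL}. The main theorem of \cite{GMRR} is finer. If a statistic $f:\RR^d\to[0,1]$ has \emph{conditioned Poincar\'e constant} $C_P(p;f)\le K$, where $K\ge2$, then
\begin{equation}\label{eq:source}
|\EE_{\widehat p}f-\EE_pf|\lesssim e^{-T}\sqrt{\KL p\gamma}+\eps\sqrt{\log K}+\eps^2T .
\end{equation}
The hypothesis holds for every $f$ if the Poincar\'e constant $C_P(p)$ is at most $K$. It also holds if $p$ is a mixture of such distributions and $f$ is \emph{balanced}, meaning that it has the same mean under every component.

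The last term of \eqref{eq:source} is of second order in $\eps$, but it grows with the horizon. When $C_P(p)\le K$, it is not an information-theoretic obstruction: an inefficient sampler achieves total variation error $O(\eps\sqrt{\log K})$ \cite[Proposition 1.4]{GMRR}. The only lower bound we know for the guarantee \eqref{eq:source} is $\Omega(\min\{1,\eps\sqrt{\min(d,\log K)}\})$ \cite[Proposition 1.5]{GMRR}, which does not grow with $T$. This leaves two questions.

\medskip
\noindent\textbf{Question I.} Can any sampler match \emph{all} statistics with $C_P(p;f)\le K$, with an error that does not grow with the horizon?

\medskip
\noindent\textbf{Question II.} If one such statistic is specified \emph{in advance}, how accurately does the learned score determine its mean?

\subsection{Our contributions}

We consider all targets with $\KL p\gamma\le\eps^2e^{2T}$, that is, those for which the first term of \eqref{eq:source} is at most $\eps$. Throughout, $\eps$ is below a universal constant, $K\ge2$, and $T\ge\log(K/\eps)$. Let $\Rs$ and $\Rest$ denote the minimax errors in Questions I and II (Definition~\ref{def:risks}). Algorithms know $\eps,K,T$ and can read the entire learned score.

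The answer to Question I is no.

\begin{theorem}[Informal; see Theorem~\ref{thm:samp}]\label{thm:samp-intro}
In every dimension,
\[
\Rs=1-e^{-\eps^2T}\pm O\bigl(\eps\sqrt{\log K}\bigr)
\qquad\text{and}\qquad
\Rs\asymp\min\bigl\{1,\ \eps\sqrt{\log K}+\eps^2T\bigr\}.
\]
The learned reverse SDE attains both upper bounds.
\end{theorem}

Thus both score terms of \eqref{eq:source} are optimal among all samplers. Whenever $\eps\sqrt{\log K}=o(\min\{1,\eps^2T\})$, the reverse SDE is minimax up to a factor $1+o(1)$. The theorem also gives a dependence on dimension that no sampler avoids.

\begin{corollary}[Informal; see Corollary~\ref{cor:cube}]
Consider mixtures of identity-covariance Gaussians with means in $[-1,1]^d$. The minimax error of a sampler on balanced statistics is $1-d^{-\eps^2/2}\pm O(\eps)$.
\end{corollary}

\paragraph{A threshold for a known statistic.} Question II has a different answer. Let $\ent$ denote the binary entropy in nats.

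\begin{theorem}[Informal; see Theorem~\ref{thm:est}]\label{thm:est-intro}
If $\eps^2T<\log2$, define $\beta\in(0,1/2)$ by $\ent(\beta)=\log2-\eps^2T$. In every dimension,
\[
\Rest\asymp\min\Biggl\{1,\ \eps\sqrt{\frac{\log(K/\beta)}{\beta}}\Biggr\}.
\]
If $T\ge\eps^{-2}\log2+C\log(1/\eps)$ for a universal $C$, then $\Rest\ge1/2-\eps$.
\end{theorem}

Guessing $1/2$ always gives error at most $1/2$. So, past the threshold, the learned score is essentially useless in the worst case. Below the threshold, estimation is much easier than sampling. For example, at $\eps^2T=0.69$ and $K=2$, any one statistic can be estimated to error $O(\eps)$, while every sampler has worst-case error at least $0.49$ for small $\eps$. The optimal estimator is a median of $\mathrm{poly}(1/\eps)$ averages computed from the learned SDE.

Further thresholds occur at $\log3,\log4,\dots$: the score determines the mean up to a list of exactly $\lfloor e^{\eps^2T}\rfloor$ candidates (Corollary~\ref{cor:list}).

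\paragraph{Total variation in low dimension.} For these theorems to hold in every dimension, we need to remove the restriction $d\gtrsim\log K$ from the lower bound of \cite{GMRR}.

\begin{proposition}[Informal; see Proposition~\ref{prop:line}]\label{prop:line-intro}
There are two distributions on $\RR$ with Poincar\'e constants at most $K$ that share an $\eps$-accurate score and have total variation distance $\Omega(\min\{1,\eps\sqrt{\log K}\})$.
\end{proposition}

Together with \cite[Proposition 1.4]{GMRR}, this determines the minimax total variation rate for all $d$ and $K$.

\subsection{Related work}

\paragraph{Stability of the reverse SDE.} Our upper bounds build on the adjoint calculation and the variance decay estimate of \cite{GMRR}. We localize their calculation to an event and sharpen its last step. The idea of placing discrepancies at geometrically spaced scales also comes from their lower bound, which uses one coordinate per scale. In that example the error grows with the horizon only because $K$ grows with it.

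\paragraph{Distributions that share a score.} Integrated denoising error is related to mutual information and relative entropy by classical identities \cite{GSV,Ver}. Zhao, Chen, Shi and Ni \cite[Theorem 1]{ZCSN} express the least \emph{time-averaged} error of a score shared by two distributions through the Jensen--Shannon divergence, and apply this to the recovery of graph topology. We start from the same identity. We then need a bound at \emph{every} time with the same leading constant, while also controlling $C_P(p;f)$.

Wang and Zhang \cite[Section 6]{WZ} note that, under per-level error bounds, different noise levels can conceal different components even from a sampler with unlimited queries. That mechanism is also at work here. Their paper concerns global divergences for smoothed distributions on a cube. Dennehy et al.\ \cite{DMWC} show that intermediate noise levels are informative about the weights of a two-component mixture.

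\paragraph{Other lower bounds.} For the score at a single noise level, small $L^2$ error is known to be insufficient for Langevin dynamics \cite{LLT,CCSW} and for general algorithms \cite{GTYZ}. Query lower bounds for diffusion sampling appear in \cite{XP,WZ}. Our lower bounds provide accurate scores at all noise levels and do not restrict queries.

\paragraph{Robust statistics.} Our results resemble those for Huber's contamination model \cite{Hub} with an uncontaminated fraction $e^{-\eps^2T}$. In that model the median breaks down at fraction $1/2$, after which one turns to list decoding \cite{CSV}. We borrow the median and the list from this literature.

\subsection{Outline}

Section~\ref{sec:prelim} defines the two minimax problems. Sections~\ref{sec:over1} and~\ref{sec:over2} explain the proofs, and Section~\ref{sec:conc} lists open questions. Appendix~\ref{app:spread} develops the tools for our constructions, and Appendix~\ref{app:upper} proves the upper bounds. Appendices~\ref{app:line}, \ref{app:samp} and~\ref{app:est} prove Proposition~\ref{prop:line-intro}, Theorem~\ref{thm:samp-intro} and Theorem~\ref{thm:est-intro}, respectively. Appendix~\ref{app:tech} contains two technical lemmas.

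\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to universal constants unless stated otherwise. We assume $0<\eps\le\eps_0$ for a sufficiently small universal $\eps_0$. We write $\MI$ for mutual information and $\kl xy$ for the relative entropy between Bernoulli laws with means $x$ and $y$.

\subsection{Setting: true and learned reverse diffusions}

For a distribution $p$ on $\RR^d$, let $(Z_t)$ solve $\dd Z_t=-Z_t\,\dd t+\sqrt2\,\dd W_t$ with $Z_0\sim p$, and let $p_t=\Law(Z_t)$. The error of a learned score $\shat$ at time $t$ is
\[
\ScoreErr{p_t}{\shat_t}:=\EE_{p_t}\|\shat_t-\nabla\log p_t\|^2 .
\]
We call $\shat$ \emph{$\eps$-accurate for $p$} if this is at most $\eps^2$ for all $t>0$. Our upper bounds use only $t\le T$. The learned reverse SDE is
\[
\dd Y_u=\bigl(Y_u+2\shat_{T-u}(Y_u)\bigr)\dd u+\sqrt2\,\dd B_u,\qquad Y_0\sim\gamma:=\normal(0,I_d).
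\]
We call $Y_{T-t}$ its state at \emph{noise time} $t$, and write $\widehat p=\Law(Y_T)$.

We adopt the regularity conventions of \cite{GMRR}. Densities are positive and $C^1$. Test statistics are uniformly continuous and $C^2$. True and learned scores are jointly continuous, and Lipschitz in space uniformly in time. All our examples satisfy these conditions (Lemma~\ref{lem:lip}).

\subsection{Test statistics and minimax errors}

The Poincar\'e constant is $C_P(p)=\sup_g\Var_p(g)/\EE_p\|\nabla g\|^2$, where $g$ ranges over nonconstant functions in $H^1(p)$. For a nonconstant statistic $f$, the conditioned Poincar\'e constant, in its dual form \cite[Lemma F.2]{GMRR}, is
\[
C_P(p;f)=\sup_g\frac{\Cov_p(f,g)^2}{\Var_p(f)\,\EE_p\|\nabla g\|^2}\le C_P(p).
\]
Let $\cF_K(p)$ be the set of nonconstant test statistics $f:\RR^d\to[0,1]$ with $C_P(p;f)\le K$.

\begin{definition}[Minimax errors]\label{def:risks}
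Let $\cI(\eps,T)$ be the set of pairs $(p,\shat)$ such that $\shat$ is $\eps$-accurate for $p$ and $\KL p\gamma\le\eps^2e^{2T}$. Define
\begin{align*}
\Rs&:=\inf_{\mathcal A}\ \sup_{(p,\shat)\in\cI(\eps,T)}\ \sup_{f\in\cF_K(p)}|\EE_{\mathcal A(\shat)}f-\EE_pf|,\\
\Rest&:=\inf_{\alpha}\ \sup_{(p,\shat)\in\cI(\eps,T)}\ \sup_{f\in\cF_K(p)}|\alpha(\shat,f)-\EE_pf|.
\end{align*}
Here $\mathcal A$ ranges over all maps from scores to probability measures, and $\alpha$ over all real-valued maps.
\end{definition}

Clearly $\Rest\le\min\{\Rs,1/2\}$, and $\cI(\eps,T)$ grows with $T$. We build every example on $\RR$. To pass to $\RR^d$, append independent standard Gaussian coordinates with their exact scores. This preserves the score errors, the divergences and our bounds on both Poincar\'e constants.

We use the following result. Write $f_t(z):=\EE[f(Z_0)\mid Z_t=z]$.

\begin{lemma}[{\cite[Lemmas A.2 and B.4]{GMRR}}]\label{lem:decay}
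If $f\in\cF_K(p)$, then
\[
\frac{\dd}{\dd t}\Var_{p_t}(f_t)=-2\EE_{p_t}\|\nabla f_t\|^2
\qquad\text{and}\qquad
\Var_{p_t}(f_t)\le Ke^{-2t}/4 .
\]
\end{lemma}

\section{Technical overview I: the limits of sampling}\label{sec:over1}

\paragraph{The cost of revealing a label.} Let $I$ be a uniformly random label, let $p^i$ be the target with label $i$, and let the learned score be the exact score of the average of the $p^i$. By de Bruijn's identity, the score error, averaged over labels and integrated over time, is at most the mutual information between the label and a sample. A budget of $\eps^2$ at each of $T$ units of time could therefore pay for $\eps^2T$ nats.

The difficulty is that a single separation between modes incurs nearly all of its cost in a time window of constant length. Dilating the configuration by $\lambda$ shifts that window by $\log\lambda$. We therefore mix many dilates, with $\log\lambda$ spread evenly over an interval of length almost $T$. We place the dilates far enough apart that their costs simply average. This separation uses only $O(\log(1/\eps))$ of the horizon, so the leading constant is preserved.

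\paragraph{Choosing the statistics.} Divide the modes into $m$ classes arranged in a cycle. The target $p^i$ uses only the $k$ consecutive classes starting at $i$, so a sample reveals $\log(m/k)$ nats about $i$. We can thus take $k/m\approx e^{-\eps^2T}$.

Let $f_i$ be a smoothed indicator of the classes used by $p^i$. Its mean is close to one on every component of $p^i$, and a small correction makes it exactly balanced. However, the average of the functions $f_i$ is close to $k/m$ at every point. Any output law therefore underestimates some $f_i$ by about $1-k/m$.

\section{Technical overview II: the limits of estimation}\label{sec:over2}

\paragraph{Why a median works.} At noise time $\tau=\log(K/\eps)$, the function $f_\tau$ is nearly constant under $p_\tau$. So is its learned counterpart $\fhat_\tau$, because little error accumulates between times $\tau$ and $0$. The law $\nu$ of the learned process at noise time $\tau$ may be far from $p_\tau$, but $\KL{p_\tau}\nu\le\eps^2T$. If $\eps^2T<\log2$, then every event of $p_\tau$-probability at least $1-\beta/2$ has $\nu$-probability more than $1/2$. Hence a median of $\fhat_\tau$ under $\nu$ is accurate. The construction of Section~\ref{sec:over1} with $m=2$ and $k=1$ shows that $\log 2$ is the correct threshold.

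\paragraph{The rate near the threshold.} Just below the threshold, two targets that share a score must still overlap. We confine the overlap to a region of mass $\sqrt\beta$. Inside that region, the location of a sample predicts its label with error probability about $\sqrt\beta$.

This choice has two effects. First, a difference between the targets inside the region is charged only with weight about $\beta$ in the score error. Second, $C_P(p;f)$ is bounded by an average over components, so the region can contain Gaussians of variance up to about $K/\sqrt\beta$. This gives $L\asymp\log(K/\beta)$ scales. Shifting each of these Gaussians by $\Delta$ standard deviations costs $O(\beta\Delta^2/L)$ at any one time, which permits $\Delta\asymp\eps\sqrt{L/\beta}$. Outside the region the label is already determined, so the same shift is free.

\section{Conclusion}\label{sec:conc}

Among guarantees that cover all statistics with $C_P(p;f)\le K$, the bound of \cite{GMRR} is optimal, and so is the reverse SDE. Knowing the statistic in advance removes the accumulation until $\eps^2T$ approaches $\log2$.

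We do not settle the computational question that \cite{GMRR} ask under a \emph{global} Poincar\'e inequality, where the term $\eps^2T$ is information-theoretically removable. Our mixtures also have polynomially many components in $1/\eps$. It would be interesting to find both minimax errors as functions of the number of components.

\begin{thebibliography}{DMWC26}
\bibitem[CCL+23]{CCL} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.
\bibitem[CCSW26]{CCSW} D.~Y.~Cao, A.~Y.~Chen, K.~Sridharan and Y.~Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
\bibitem[CSV17]{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[DMWC26]{DMWC} A.~Dennehy, R.~Muthukumar, R.~Willett and N.~Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.
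\bibitem[GMRR26]{GMRR} G.~Giapitzakis, A.~Moitra, A.~Risteski and D.~Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
\bibitem[GSV05]{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51(4), 2005.
\bibitem[GTYZ26]{GTYZ} A.~Gu, K.~Tian, H.~Yang and Y.~Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.
\bibitem[HS87]{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46, 1987.
\bibitem[Hub64]{Hub} P.~J.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35(1), 1964.
\bibitem[LLT22]{LLT} H.~Lee, J.~Lu and Y.~Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227, 2022.
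\bibitem[Ver10]{Ver} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56(8), 2010.
\bibitem[WV12]{WV} Y.~Wu and S.~Verd\'u. Functional properties of minimum mean-square error and mutual information. \emph{IEEE Trans. Inform. Theory}, 58(3), 2012.
\bibitem[WZ26]{WZ} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem[XP26]{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem[ZCSN26]{ZCSN} Z.~Zhao, Y.~Chen, C.~Shi and Q.~Ni. Sharp resolution limits for recovering metric graph topology from diffusion scores. arXiv:2612.34206, 2026.
\end{thebibliography}

\appendix

\section{Spreading score error over time}\label{app:spread}

This appendix converts a bound on mutual information into a bound on the score error at every time.

\paragraph{Setting for this section.} The label $I$ is uniform on a set of size $m$. All discrete variables take finitely many values. The real variable $X$ is a finite Gaussian mixture conditionally on them, with variance zero allowed. Let $G\sim\normal(0,1)$ be independent of everything else. For $t\in\RR$ and discrete $U$, put
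\[
Z_t:=e^{-t}X+G,\qquad v_t(X\mid U):=\EE\Var(G\mid Z_t,U).
\]
We omit $U$ when it is constant, and write $\sigma=e^t$. Define
\begin{align*}
\cE_i(X;t)&:=\EE\bigl[(\EE[G\mid Z_t,I]-\EE[G\mid Z_t])^2\bigm| I=i\bigr],\\
\cE(X;t)&:=\frac1m\sum_i\cE_i(X;t)=v_t(X)-v_t(X\mid I).
\end{align*}
These quantities are invariant under translation of $X$, and $\cE_i(\lambda X;t)=\cE_i(X;t-\log\lambda)$ for $\lambda>0$.

The \emph{targets associated with $X$} are $p^i:=\Law(X+G\mid I=i)$. Let $r$ be their average. For $t\ge0$ we have $p^i_t=\Law(Z_t\mid I=i)$, whose score at $z$ is $-\EE[G\mid Z_t=z,I=i]$. This formula and the convexity of relative entropy give
\begin{equation}\label{eq:dict}
\ScoreErr{p_t^i}{\nabla\log r_t}=\cE_i(X;t),\qquad \KL{p^i}\gamma\le\tfrac12\EE[X^2\mid I=i].
\end{equation}

We need three properties of $v_t$. Part (c) is the identity of \cite{GSV}, and continuity results related to part (b) appear in \cite{WV}.

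\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] If $J$ is discrete and $\widehat J$ is a function of $(Z_t,U)$, then
\[
v_t(X\mid U)-v_t(X\mid U,J)=\EE\bigl(\EE[G\mid Z_t,U,J]-\EE[G\mid Z_t,U]\bigr)^2\le5\,\PP(\widehat J\ne J)^{1/2}.
\]
\item[(b)] $|v_t(X\mid U)-v_{t'}(X'\mid U)|\lesssim(e^{-t}\EE|X-X'|+|t-t'|)^{1/2}$. The same bound therefore holds for $|\cE(X;t)-\cE(X';t')|$.
\item[(c)] $\int_\RR\cE(X;t)\,\dd t\le\MI(I;X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equality is the law of total variance. Let $J'$ be a conditionally independent copy of $J$ given $(Z_t,U)$, and let $g_j=\EE[G\mid Z_t,U,J=j]$. The quantity to bound is
\[
\tfrac12\EE(g_J-g_{J'})^2\le2\EE[g_J^2\mathbf 1_{J\ne J'}]\le2\sqrt{\EE G^4\cdot\PP(J\ne J')}\le2\sqrt{6\,\PP(\widehat J\ne J)}.
\]

(b) Let $\zeta=e^{-t}\EE|X-X'|+|t-t'|$. We may assume $0<\zeta\le1$. We have
\[
1-v_t(X\mid U)=\sup_g\EE\bigl[2Gg(X+\sigma G,U)-g(X+\sigma G,U)^2\bigr],
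\]
and the supremum is attained at the conditional mean of $G$. Clipping this maximizer to $[-N,N]$, for $N\ge1$, lowers the objective by at most $\EE G^4/N^2=3/N^2$.

Now fix $g$ with $|g|\le N$. Conditionally on $X=x$ and $U=u$, the objective equals
\[
\int\Bigl(2\,\frac{y-x}\sigma\,g(y,u)-g(y,u)^2\Bigr)\frac{e^{-(y-x)^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\,\dd y .
\]
Differentiation in $x$ or $t$ does not touch $g$. The derivatives are $O(N^2/\sigma)$ and $O(N^2)$, respectively. So the objectives for $(X,t)$ and $(X',t')$ differ by $O(N^2\zeta)$, and the two suprema differ by $O(N^{-2}+N^2\zeta)$. Take $N=\zeta^{-1/4}$.

(c) By de Bruijn's identity, the differential entropy of $X+e^tG$ given $U$ has derivative $1-v_t(X\mid U)$ in $t$. Hence $\frac{\dd}{\dd t}\MI(I;Z_t)=-\cE(X;t)$. Finally, $0\le\MI(I;Z_t)\le\MI(I;X)$.
\end{proof}

The next lemma says that the errors of distant configurations average.

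\begin{lemma}[Juxtaposition]\label{lem:juxt}
Let $m\le2/\eps$. Let $X^1,\dots,X^n$ be jointly distributed with $I$, with $\EE|X^j|\le D$ for all $j$. Let $J$ be independent and uniform on $\{1,\dots,n\}$, let $\Lambda\ge\eps^{-56}D>0$, and set $X=J\Lambda+X^J$. Then for all $i$ and $t$,
\[
\cE_i(X;t)\le\frac1n\sum_{j=1}^n\cE_i(X^j;t)+O(\eps^6).
\]
\end{lemma}

\begin{proof}
Suppose first that $\sigma\ge\sqrt{D\Lambda}$. The variable $J\Lambda$ is independent of $I$, so $\cE(J\Lambda;t)=0$. By Lemma~\ref{lem:basic}(b),
\[
\cE_i(X;t)\le m\,\cE(X;t)\lesssim m(D/\Lambda)^{1/4}\lesssim\eps^6 .
\]

Now suppose that $\sigma\le\sqrt{D\Lambda}$. Let $\widehat J$ be the nearest integer to $\sigma Z_t/\Lambda$. By Markov's inequality, $\PP(\widehat J\ne J)\le2(D+\sigma)/\Lambda\le4\sqrt{D/\Lambda}$. Put
\[
\xi=\EE[G\mid Z_t,I]-\EE[G\mid Z_t],\qquad \xi'=\EE[G\mid Z_t,I,J]-\EE[G\mid Z_t,J].
\]
Lemma~\ref{lem:basic}(a), applied with $U=I$ and with constant $U$, gives $\|\xi-\xi'\|_2\lesssim(D/\Lambda)^{1/8}\le\eps^7$. Both variables have $L^2$ norm at most one, so $\EE|\xi^2-\xi'^2|\lesssim\eps^7$. Conditioning on $I=i$ costs at most a factor $m\le2/\eps$. It remains to note that $\EE[\xi'^2\mid I=i]=\frac1n\sum_j\cE_i(X^j;t)$.
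\end{proof}

We will need the dilation factors to lie in a prescribed arithmetic progression, so that periodic statistics are exactly balanced.

\begin{lemma}[Dilations]\label{lem:dilate}
Let $A$ be a discrete real variable with $\MI(I;A)\le\theta\le1/(2\eps)$. Let $x\in\RR$, $P>0$ and $\lambda_*\ge P\eps^{-13}$. There are $n\le\eps^{-16}$ numbers $\lambda_1,\dots,\lambda_n\in x+P\ZZ$, all lying in $[\lambda_*,\lambda_*e^{1+\theta/\eps^2}]$, such that
\[
\frac1n\sum_{j=1}^n\cE(\lambda_jA;t)\le\eps^2-\eps^5/2\qquad\text{for all }t\in\RR.
\]
\end{lemma}

\begin{proof}
Let $H=1+\theta/\eps^2\le\eps^{-3}$, $n=\lceil H\eps^{-12}\rceil$ and $\eta=H/n\in[\eps^{12}/2,\eps^{12}]$. The interval $[\lambda_*e^{(j-1)\eta},\lambda_*e^{j\eta}]$ has length at least $\lambda_*\eta\ge P$, so it contains some $\lambda_j\in x+P\ZZ$. The points $t-\log\lambda_j$ lie in $n$ consecutive intervals of length $\eta$, one in each. By Lemma~\ref{lem:basic}(b) and (c),
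\[
\frac1n\sum_j\cE(A;t-\log\lambda_j)\le\frac1H\int_\RR\cE(A;u)\,\dd u+O(\sqrt\eta)\le\frac\theta H+O(\eps^6).
\]
The claim follows because $\theta/H=\eps^2-\eps^2/H\le\eps^2-\eps^5$.
\end{proof}

\section{Upper bounds via a localized comparison}\label{app:upper}

Fix $(p,\shat)\in\cI(\eps,T)$ and $f\in\cF_K(p)$. In this appendix $(Z_t)$ is the forward process of Section~\ref{sec:prelim}. For $0<\tau\le T$, let $\fhat_\tau(y)$ be the expected value of $f$ at the output of the learned SDE, started from $y$ at noise time $\tau$. Define the decreasing function
\[
\rho(w):=\eps\sqrt{\frac{\log(K/w)}w}\quad(0<w\le1),\qquad\rho(0):=\infty .
\]

\begin{lemma}[Localized comparison]\label{lem:local}
For every set $S$ with $w:=p_\tau(S)>0$,
\[
\bigl|\EE_{p_\tau}[\fhat_\tau-f_\tau\mid S]\bigr|\le1-e^{-y}\le y,\qquad\text{where } y:=C\rho(w)+\eps^2\tau/w .
\]
\end{lemma}

\begin{proof}
Let $Q$ and $\widehat Q$ be the path laws of the true and learned reverse SDEs from noise time $\tau$ to $0$, both started from $p_\tau(\cdot\mid S)$. The marginals $q_t$ of $Q$ satisfy $q_t\le p_t/w$. Write $e_t=\shat_t-\nabla\log p_t$, so that $\EE_{q_t}\|e_t\|^2\le\eps^2/w$. Girsanov's theorem and It\^o's formula give, $Q$-almost surely,
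\begin{gather*}
\ell:=\log\frac{\dd\widehat Q}{\dd Q}=\sqrt2\int\langle e_t(Z_t),\dd B\rangle-\int_0^\tau\|e_t(Z_t)\|^2\,\dd t,\\
f(Z_0)=f_\tau(Z_\tau)+\sqrt2\int\langle\nabla f_t(Z_t),\dd B\rangle ,
\end{gather*}
where the stochastic integrals run along the reverse path. For the initial law $p_\tau$, these identities are established in \cite[proof of Lemma A.1]{GMRR}. They persist after conditioning on the initial point.

Let $D(t)=\EE_{q_t}\|\nabla f_t\|^2$ for $t<\tau$, and $D(t)=0$ afterwards. It\^o's isometry gives $2\int_0^\infty D=\EE_Q\Var(f(Z_0)\mid Z_\tau)\le1/4$. Lemma~\ref{lem:decay} gives $2\int_u^\infty D\le Ke^{-2u}/(4w)$. Put $u_0=\frac12\log(K/w)$. Applying Cauchy--Schwarz on $[0,u_0]$ and on the unit intervals after it, we get
\[
\int_0^\infty\sqrt{D(t)}\,\dd t\le\sqrt{u_0/8}+\sum_{n\ge0}e^{-n}/\sqrt8\lesssim\sqrt{\log(K/w)} .
\]
Let $g$ be either $f(Z_0)$ or $1-f(Z_0)$. Since $0\le g\le1$, It\^o's isometry yields
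\[
\EE_Q[g\ell]\ge-\frac{2\eps}{\sqrt w}\int_0^\infty\sqrt{D(t)}\,\dd t-\frac{\eps^2\tau}w\ge-y .
\]
By convexity, $e^\ell\ge e^{-y}(1+y+\ell)$. With $x=\EE_Qg\le1$, it follows that
\[
x-\EE_{\widehat Q}g\le x\bigl(1-(1+y)e^{-y}\bigr)+ye^{-y}\le1-e^{-y}.
\]
The two choices of $g$ give the two sides of the claim.
\end{proof}

The Ornstein--Uhlenbeck process contracts relative entropy, so $\KL{p_T}\gamma\le e^{-2T}\KL p\gamma\le\eps^2$. In particular $\TV(p_T,\gamma)\le\eps$. Taking $S=\RR^d$ and $\tau=T$ in Lemma~\ref{lem:local} now gives
\begin{equation}\label{eq:sde}
|\EE_{\widehat p}f-\EE_pf|\le1-e^{-\eps^2T}+C\eps\sqrt{\log K}.
\end{equation}

For the rest of this appendix, let $\tau=\log(K/\eps)\in[1,T]$, and let $\nu$ be the law of the learned SDE at noise time $\tau$. By Girsanov's theorem and the chain rule,
\begin{equation}\label{eq:kl}
\KL{p_\tau}\nu\le\eps^2+\eps^2(T-\tau)\le\eps^2T .
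\end{equation}

\begin{lemma}\label{lem:conc}
There is a universal $C_1\ge1$ such that, for all $w\in(0,1/2]$, the set
\[
S_w:=\{z:|\fhat_\tau(z)-\EE_pf|>C_1\rho(w)\}
\]
satisfies $p_\tau(S_w)\le w/2$.
\end{lemma}

\begin{proof}
If $\rho(w)\ge1$, the set is empty. Otherwise put $u=\eps^2/w\le\rho(w)^2<1$. Since $\tau\le\log(K/w)+\frac12\log(1/u)$, we have
\[
\eps^2\tau/w\le\rho(w)^2+\sqrt u\le2\rho(w).
\]
Let $S$ be any set with $p_\tau(S)\ge w/4$. By Lemma~\ref{lem:decay} and Cauchy--Schwarz,
\[
|\EE_{p_\tau}[f_\tau\mid S]-\EE_pf|\le\sqrt{Ke^{-2\tau}/w}\le\rho(w).
\]
Combining this with Lemma~\ref{lem:local} gives $|\EE_{p_\tau}[\fhat_\tau\mid S]-\EE_pf|\le C_1\rho(w)$ for a universal $C_1$. Hence each of the sets $\{\pm(\fhat_\tau-\EE_pf)>C_1\rho(w)\}$ has measure less than $w/4$.
\end{proof}

\begin{proposition}[The median estimator]\label{prop:median}
Suppose that $\ent(\beta)=\log2-\eps^2T$ with $\beta\in(0,1/2)$. Then $\nu(S_\beta)<1/2-\beta/20$. In particular, every median of $\fhat_\tau$ under $\nu$ is within $C_1\rho(\beta)$ of $\EE_pf$.
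\end{proposition}

\begin{proof}
Suppose not. By Lemma~\ref{lem:conc} and data processing,
\[
\KL{p_\tau}\nu\ge\kl{\beta/2}{1/2-\beta/20}\ge\log2-\ent(\beta/2)-\beta/10 .
\]
On $[\beta/2,3\beta/4]$ we have $\ent'\ge\log(5/3)$, so $\ent(\beta)-\ent(\beta/2)>\beta/10$. The right side above therefore exceeds $\log2-\ent(\beta)=\eps^2T$, contradicting \eqref{eq:kl}.
\end{proof}

\begin{remark}[Implementation]
Draw $N=O(\beta^{-2}\log(1/\eta))$ points from $\nu$, where $\eta\le1/2$. At each point, estimate $\fhat_\tau$ to accuracy $\eps$ by averaging $O(\eps^{-2}\log(N/\eta))$ continuations of the learned SDE. By Hoeffding's inequality, the median of these averages has error $O(\rho(\beta))$ with probability $1-\eta$. If $\rho(\beta)\le1$, then $\beta\ge\eps^2$, so the number of runs is polynomial in $1/\eps$ and $\log(1/\eta)$. As in \cite{GMRR}, we do not analyze discretization.
\end{remark}

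\section{The Poincar\'e lower bound in dimension one}\label{app:line}

\begin{proposition}\label{prop:line}
For every $K\ge2$ there are distributions $p^+,p^-$ on $\RR$ and a score that is $\eps$-accurate for both, such that $C_P(p^\pm)\le K$, $\KL{p^\pm}\gamma\le K$ and
\[
\TV(p^+,p^-)\gtrsim\min\{1,\eps\sqrt{\log K}\}.
\]
Consequently, $\Rs\ge\Rest\gtrsim\min\{1,\eps\sqrt{\log K}\}$ whenever $T\ge\log(K/\eps)$.
\end{proposition}

\begin{proof}
If $K$ is bounded by a universal constant, take $p^\pm=\normal(\pm\eps,1)$ and $\shat_t(x)=-x$. So assume that $K$ is large, and put
\[
L=\lfloor(\log K)/10\rfloor,\qquad\Lambda=e^{2L},\qquad R=(L+1)\Lambda .
\]

\emph{Construction.} Take independent variables $I,J,G'$, where $I$ is a uniform sign, $G'\sim\normal(0,1)$, and $J$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,L\}$. Let $X=RG'$ if $J=0$, and $X=J\Lambda+e^JI$ otherwise. Let $q^\pm$ be the associated targets and $r$ their average. Set
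\[
p^\pm=(1-\Delta)r+\Delta q^\pm,\qquad \Delta=\min\{1/2,c\eps\sqrt L\},\qquad\shat_t=\nabla\log r_t .
\]

\emph{Score error.} We first show that $\cE(X;t)\lesssim1/L$ for all $t$. If $\sigma\ge e^{3L/2}$, deleting the term $e^JI$ makes $X$ independent of $I$, and Lemma~\ref{lem:basic}(b) gives $\cE(X;t)\lesssim e^{-L/4}$.

If $\sigma\le e^{3L/2}$, let $\widehat J=j$ when $|\sigma Z_t-j\Lambda|\le e^{7L/4}$ for some $1\le j\le L$, and let $\widehat J=0$ otherwise. These intervals are disjoint. Given $J\ge1$, the error probability is at most $2e^{-L/4}$ by Markov's inequality. Given $J=0$, the same bound holds because $\sigma Z_t$ has density at most $1/R$. By Lemma~\ref{lem:basic}(a),
\[
\cE(X;t)\le v_t(X\mid J)-v_t(X\mid I,J)+O(e^{-L/8})=\frac1{2L}\sum_{j=1}^Lv_{t-j}(I)+O(e^{-L/8}).
\]
We have $v_u(I)\le e^{-2u}$, since $\Var(I)=1$. We also have $v_u(I)\le5e^u$, by Lemma~\ref{lem:basic}(a) with the sign decoder and Chebyshev's inequality. The sum is therefore $O(1)$, as required.

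Now let $g=q_t^\pm/r_t\in(0,2]$. Then
\[
\ScoreErr{p_t^\pm}{\shat_t}=\int\frac{\Delta^2(g')^2}{1-\Delta+\Delta g}\,\dd r_t\le4\Delta^2\int\frac{(g')^2}g\,\dd r_t=4\Delta^2\cE_\pm(X;t)\lesssim\frac{\Delta^2}L .
\]
This is at most $\eps^2$ if $c$ is small.

\emph{Poincar\'e constant.} Each $p^\pm$ gives weight $1/2$ to $\normal(0,R^2+1)$. Its other components are unit-variance Gaussians with means in $[0,R]$. The density of $p^\pm$ relative to $\normal(0,R^2+1)$ therefore lies between $1/2$ and $\sqrt{e(R^2+1)}$. A density ratio in $[a,b]$ increases the Poincar\'e constant by at most a factor $b/a$ \cite{HS}, so $C_P(p^\pm)\lesssim R^3$. Also $\KL{p^\pm}\gamma\lesssim R^2$. Both are at most $K$ for large $K$.

\emph{Separation.} Let $S=\bigcup_{j=1}^L(j\Lambda,j\Lambda+\Lambda/2)$. If $J\ge1$ and $|G|<e$, then $X+G\in S$ exactly when $I=1$. Hence
\[
p^+(S)-p^-(S)\ge\tfrac\Delta2\bigl(1-2\PP(|G|\ge e)\bigr)\ge\Delta/4 .
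\]

For the last assertion, choose a smooth, compactly supported $f:\RR\to[0,1]$ whose means under $p^\pm$ differ by at least $\Delta/8$. It belongs to both classes $\cF_K(p^\pm)$. Since $K\le\eps^2e^{2T}$, both pairs $(p^\pm,\shat)$ lie in $\cI(\eps,T)$. An estimator receives the same input in the two cases, so $\Rest\ge\Delta/16$.
\end{proof}

\section{The minimax error for sampling}\label{app:samp}

\begin{theorem}\label{thm:samp}
For all $d\ge1$, $K\ge2$, $\eps\le\eps_0$ and $T\ge\log(K/\eps)$,
\[
1-e^{-\eps^2T}-4\eps\le\Rs\le1-e^{-\eps^2T}+C\eps\sqrt{\log K},
\]
and $\Rs\asymp\min\{1,\eps\sqrt{\log K}+\eps^2T\}$. The learned reverse SDE attains the upper bounds. The displayed lower bound holds even for balanced statistics of finite mixtures of identity-covariance Gaussians, whose means lie on a line through the origin and have norm at most $\eps e^T$.
\end{theorem}

\paragraph{Construction: overlapping families of modes.} For integers $1\le k<m$ and $i\in\ZZ_m$, let $\Gamma_i=\{i,\dots,i+k-1\}\subset\ZZ_m$.

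\begin{proposition}\label{prop:family}
There is a universal $C_0$ with the following property. Let $1\le k<m\le2/\eps$ and
\[
T\ge\eps^{-2}\log(m/k)+C_0\log(1/\eps).
\]
Then there are mixtures $(p^i)_{i\in\ZZ_m}$ of $\eps^{-O(1)}$ unit-variance Gaussians on $\RR$ such that:
\begin{enumerate}
\item every component mean of $p^i$ lies in $(a+m\ZZ)/\eps$ for some $a\in\Gamma_i$;
\item every component mean has absolute value at most $\eps e^T$;
\item the score $\shat_t=\nabla\log r_t$ of $r=\frac1m\sum_ip^i$ is $\eps$-accurate for every $p^i$.
\end{enumerate}
In particular, $(p^i,\shat)\in\cI(\eps,T)$ for all $i$.
\end{proposition}

\begin{proof}
Identify $\ZZ_m$ with $\{0,\dots,m-1\}$. Let $I$ be uniform on $\ZZ_m$ and let $A$ be uniform on $\Gamma_I$. Then $\MI(I;A)=\theta:=\log(m/k)\le1/(2\eps)$. Apply Lemma~\ref{lem:dilate} with $x=1/\eps$, $P=m/\eps$ and $\lambda_*=P\eps^{-13}$. For $1\le j\le n$ and $\ell\in\ZZ_m$, set
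\[
A_\ell=(A+\ell)\bmod m,\qquad X^{j,\ell}=\lambda_jA_\ell-\ell/\eps .
\]
Then $X^{j,\ell}\equiv A/\eps\pmod P$.

The shifts $\ell$ equalize the errors of the labels. Indeed, $(I+\ell,A_\ell)$ has the same law as $(I,A)$, so $\cE_i(X^{j,\ell};t)=\cE_{i+\ell}(\lambda_jA;t)$. For every $i$ and $t$, therefore,
\[
\frac1{nm}\sum_{j,\ell}\cE_i(X^{j,\ell};t)=\frac1n\sum_j\cE(\lambda_jA;t)\le\eps^2-\eps^5/2 .
\]
All the $X^{j,\ell}$ are bounded by $D=2m\lambda_*e^{1+\theta/\eps^2}$. Juxtapose them by Lemma~\ref{lem:juxt}, taking for $\Lambda$ a multiple of $P$ in $[\eps^{-56}D,2\eps^{-56}D]$. The resulting variable $X$ satisfies
\[
X\equiv A/\eps\pmod P,\qquad |X|\le\eps^{-O(1)}e^{\theta/\eps^2},\qquad \cE_i(X;t)\le\eps^2-\eps^5/2+O(\eps^6)\le\eps^2 .
\]
By \eqref{eq:dict}, its associated targets have the stated properties if $C_0$ is large.
\end{proof}

\paragraph{The statistics.} Let $(\psi_a)_{a\in\ZZ_m}$ be a smooth, $(m/\eps)$-periodic partition of unity on $\RR$, with $\psi_a=1$ within distance $1/(4\eps)$ of $(a+m\ZZ)/\eps$.

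\begin{claim}\label{claim:stat}
In the setting of Proposition~\ref{prop:family}, there are smooth periodic functions $f^i:\RR\to[0,1]$ such that
\[
\frac1m\sum_if^i\equiv\eps+(1-2\eps)\frac km,\qquad
\EE f^i(x+G)=\eps+(1-2\eps)\mathbf 1_{a\in\Gamma_i}\quad\text{for }x\in(a+m\ZZ)/\eps .
\]
In particular, $f^i$ is balanced for $p^i$, with $\EE_{p^i}f^i=1-\eps$ and $C_P(p^i;f^i)\le1$.
\end{claim}

\begin{proof}
The matrix $Q_{ab}=\EE\psi_b(a/\eps+G)$ is stochastic. By Chebyshev's inequality, its diagonal entries are at least $1-16\eps^2$. In the $\ell^\infty$ operator norm, $\|Q-\mathrm{Id}\|\le32\eps^2$, and so $\|Q^{-1}-\mathrm{Id}\|\le64\eps^2\le\eps$.

Let $u^i=\eps\mathbf 1+(1-2\eps)\mathbf 1_{\Gamma_i}\in[\eps,1-\eps]^m$. Then $Q^{-1}u^i\in[0,1]^m$. Define $f^i=\sum_b(Q^{-1}u^i)_b\psi_b$. The second identity holds by construction, and the first holds because $Q^{-1}\mathbf 1=\mathbf 1$. Each $f^i$ is nonconstant because $0<k<m$. The bound on $C_P(p^i;f^i)$ is Lemma~\ref{lem:mix}.
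\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
The upper bounds follow from \eqref{eq:sde}. For the displayed lower bound, we may assume $1-e^{-\eps^2T}>4\eps$. Put
\[
\theta=\eps^2T-C_0\eps^2\log(1/\eps),\qquad m=\lceil1/\eps\rceil,\qquad k=\lceil me^{-\theta}\rceil .
\]
Then $\theta\ge\eps^2T-\eps>0$, so $k/m\le e^{-\eps^2T}+2\eps<1$. Also $\log(m/k)\le\theta$, so Proposition~\ref{prop:family} applies.

Let $q$ be the output law of any sampler on the common score $\shat$. By Claim~\ref{claim:stat}, some $i$ has $\EE_qf^i\le\eps+(1-2\eps)k/m$. For this $i$,
\[
\EE_{p^i}f^i-\EE_qf^i\ge(1-2\eps)(1-k/m)\ge1-e^{-\eps^2T}-4\eps .
\]

Finally, Proposition~\ref{prop:line} gives $\Rs\gtrsim\min\{1,\eps\sqrt{\log K}\}\gtrsim\eps$. This absorbs the term $4\eps$, so $\Rs\gtrsim\min\{1,\eps^2T\}$ as well.
\end{proof}

\begin{corollary}\label{cor:cube}
Let $d\ge4$. Over finite mixtures of identity-covariance Gaussians with means in $[-1,1]^d$, $\eps$-accurate scores, and balanced statistics with values in $[0,1]$, the minimax error of a sampler is $1-d^{-\eps^2/2}\pm O(\eps)$.
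\end{corollary}

\begin{proof}
Take $K=2$ and $T=\log(\sqrt d/\eps)$, so that $e^{-\eps^2T}=d^{-\eps^2/2}\pm O(\eps)$. Every such mixture has $\KL p\gamma\le d/2\le\eps^2e^{2T}$, so Lemma~\ref{lem:mix} and \eqref{eq:sde} give the upper bound. For the lower bound, rotate the line in Theorem~\ref{thm:samp} onto the main diagonal of the cube.
\end{proof}

\section{The minimax error for estimation}\label{app:est}

\begin{theorem}\label{thm:est}
Let $d\ge1$, $K\ge2$, $\eps\le\eps_0$ and $T\ge\log(K/\eps)$. Define $\beta\in[0,1/2)$ by $\ent(\beta)=\max\{0,\log2-\eps^2T\}$. Then
\[
\Rest\asymp\min\{1,\rho(\beta)\}.
\]
If $T\ge\eps^{-2}\log2+C_0\log(1/\eps)$, then $\Rest\ge1/2-\eps$.
\end{theorem}

The main remaining step is the lower bound just below the threshold.

\begin{proposition}\label{prop:critical}
There are universal $\beta_0,c_1>0$ with the following property. Suppose that $0<\beta\le\beta_0$, $\rho(\beta)\le c_1$ and $\eps^2T=\log2-\ent(\beta)$. Then there are pairs $(p^\pm,\shat)\in\cI(\eps,T)$ on $\RR$ and a statistic $f\in\cF_K(p^+)\cap\cF_K(p^-)$ with $\EE_{p^+}f-\EE_{p^-}f\gtrsim\rho(\beta)$.
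\end{proposition}

\subsection{Construction: a small region of overlap}

Choose a universal $c_0\in(0,1/4]$ such that $\Var g(a+G)\ge c_0$ whenever $|a|\le1$, $g=0$ on $[-2,-1]$ and $g=1$ on $[1,2]$. Put
\[
M=\sqrt\beta,\qquad b=16\sqrt\beta,\qquad\Delta=c_2\rho(\beta),
\]
where $c_2\le1/20$ is a small universal constant and $c_1\le1$. Let $L$ be the largest integer with $4^{L-1}\le c_0K/M$. If $\beta_0$ is small, then $M,b\le1/2$ and
\begin{equation}\label{eq:params}
L\asymp\log(K/\beta),\qquad M\ent(b)\ge4\beta\log(1/\beta)\ge2\ent(\beta).
\end{equation}

Let $P=400\cdot4^L$. Let $\varphi:\RR\to[-1,1]$ be smooth, odd and $P$-periodic, nondecreasing on $[-1,1]$, equal to $1$ on $[1,P/4]$, and such that $|\varphi'|\le2$. Our statistic is $f=(1+\varphi)/2$.

\begin{claim}\label{claim:shift}
For each $0\le l<L$ there is $a_l\in[0,20\Delta2^l]$ with $\EE\varphi(a_l+2^lG)=\Delta$.
\end{claim}

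\begin{proof}
The function $F(a)=\EE\varphi(a+2^lG)$ vanishes at zero. Let $0\le a\le2^l$. The density of $a+2^lG$ is at least $0.05\cdot2^{-l}$ on $[-1,1]$, and $\varphi'$ integrates to $2$ there. By Markov's inequality,
\[
F'(a)\ge0.1\cdot2^{-l}-2\PP(|a+2^lG|>P/4)\ge0.1\cdot2^{-l}-16\cdot2^l/P\ge2^{-l}/20 .
\]
Since $20\Delta\le1$, the intermediate value theorem gives the claim.
\end{proof}

Let $I$ be a uniform sign. Define $A\in\{\pm1,\pm2\}$ by letting $IA$ be independent of $I$, with
\[
\PP(IA=2)=1-M,\qquad\PP(IA=1)=M(1-b),\qquad\PP(IA=-1)=Mb .
\]
By \eqref{eq:params}, $\MI(I;A)=\log2-M\ent(b)\le\theta:=\log2-2\ent(\beta)$. Apply Lemma~\ref{lem:dilate} with this $\theta$, $x=0$ and $\lambda_*=P\eps^{-24}$. Let $G'$ be an independent standard Gaussian. For $1\le j\le n$ and $0\le l<L$, put
\[
X^{j,l}=\lambda_jA+V^l,\qquad
V^l=\begin{cases}Ia_l+\sqrt{4^l-1}\,G'&\text{if }|A|=1,\\ Ia_0&\text{if }|A|=2.\end{cases}
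\]
These variables have $L^2$ norm at most $D=3\lambda_*e^{1+\theta/\eps^2}$. Let $X$ be their juxtaposition, taking for $\Lambda$ a multiple of $P$ in $[\eps^{-56}D,2\eps^{-56}D]$. Let $p^\pm$ be the associated targets, and let $\shat$ be the score of their average.

\subsection{Analysis}

\begin{claim}\label{claim:means}
We have $\EE_{p^\pm}f=(1\pm\Delta)/2$ and $C_P(p^\pm;f)\le K$.
\end{claim}

\begin{proof}
Up to translation by a multiple of $P$, every component of $p^\pm$ is $\normal(\pm a_l,4^l)$ for some $l$. By Claim~\ref{claim:shift} and the oddness of $\varphi$, the statistic $f$ has mean $(1\pm\Delta)/2$ on each of them.

The components with $|A|=2$ have total weight $1-M\ge1/2$ and Poincar\'e constant one, and $f$ has variance at least $c_0$ on each. The other components have total weight $M$ and Poincar\'e constant at most $4^{L-1}$, and $f$ has variance at most $1/4$ on each. By Lemma~\ref{lem:mix},
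\[
C_P(p^\pm;f)\le1+\frac{M4^{L-1}/4}{c_0/2}\le1+K/2\le K.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:score}
If $c_2$ is small enough, $\shat$ is $\eps$-accurate for both $p^+$ and $p^-$.
\end{claim}

\begin{proof}
The pair $(I,X^{j,l})$ has the same law as its negative, so $\cE_\pm(X^{j,l};t)=\cE(X^{j,l};t)$. By Lemma~\ref{lem:juxt}, it suffices to show that for $t\ge0$,
\begin{equation}\label{eq:goal}
\frac1{nL}\sum_{j,l}\cE(X^{j,l};t)\le\eps^2-\eps^5/2+O(\eps^6).
\end{equation}
Note that $\EE|V^l|\lesssim2^L$ and $2^L/\lambda_*\le\eps^{24}$. Let $\sigma_*=\sqrt{2^L\lambda_*}$.

If $\sigma\ge\sigma_*$, Lemma~\ref{lem:basic}(b) gives $\cE(X^{j,l};t)\le\cE(\lambda_jA;t)+O(\eps^6)$. Then \eqref{eq:goal} follows from Lemma~\ref{lem:dilate}.

Suppose that $1\le\sigma\le\sigma_*$, and write $Z_t=e^{-t}X^{j,l}+G$. Rounding $\sigma Z_t/\lambda_j$ recovers $A$ except with probability $O((2^L+\sigma)/\lambda_*)=O(\eps^{12})$. By Lemma~\ref{lem:basic}(a),
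\[
\cE(X^{j,l};t)\le v_t(X^{j,l}\mid A)-v_t(X^{j,l}\mid A,I)+O(\eps^6).
\]
The difference on the right is the expected conditional variance of $\EE[G\mid Z_t,A,I]$ given $(Z_t,A)$. When $|A|=2$, this variance vanishes because $A$ determines $I$. When $|A|=1$, Gaussian regression gives
\[
\EE[G\mid Z_t,A,I]=\frac{\sigma(\sigma Z_t-\lambda_jA-Ia_l)}{4^l-1+\sigma^2}.
\]
We have $\EE\Var(I\mid Z_t,A)\le\EE\Var(I\mid A)\le4Mb=64\beta$, and $4^l-1+\sigma^2\ge\max\{4^l,\sigma^2\}$. The difference is therefore at most
\[
\frac{64\beta\,\sigma^2a_l^2}{\max\{4^l,\sigma^2\}^2}\lesssim\beta\Delta^2\min\{4^l/\sigma^2,\ \sigma^2/4^l\}.
\]
The minima sum to $O(1)$ over $l$. So the left side of \eqref{eq:goal} is $O(\beta\Delta^2/L+\eps^6)=O(c_2^2\eps^2+\eps^6)$, which suffices when $c_2$ is small.
\end{proof}

\begin{claim}\label{claim:horizon}
If $c_1$ is small enough, $\KL{p^\pm}\gamma\le\eps^2e^{2T}$.
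\end{claim}

\begin{proof}
Put $u=\beta/\eps^2$. Since $\ent(\beta)\ge\beta$, we have $\theta/\eps^2=T-\ent(\beta)/\eps^2\le T-u$. By construction,
\[
\EE[X^2\mid I]^{1/2}\le(2^L/\eps)^{O(1)}e^{T-u}.
\]
The assumption $\rho(\beta)\le c_1$ says that $\log(K/\beta)\le c_1^2u$. In particular $u\ge c_1^{-2}$, so $\log u\le\sqrt u\le c_1u$. Since $\eps^{-2}=u/\beta$, we obtain
\[
\log(2^L/\eps)\lesssim\log(K/\beta)+\log u\lesssim c_1u .
\]
For small $c_1$, it follows that $\EE[X^2\mid I]^{1/2}\le\eps e^T$. Now apply \eqref{eq:dict}.
\end{proof}

Claims~\ref{claim:means}--\ref{claim:horizon} prove Proposition~\ref{prop:critical}.

\subsection{Proofs of the main results for estimation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The upper bound follows from Proposition~\ref{prop:median} and $\Rest\le1/2$.

If $\beta\ge\beta_0$ or $\rho(\beta_0)\ge c_1$, then $\min\{1,\rho(\beta)\}\lesssim\min\{1,\eps\sqrt{\log K}\}$, and Proposition~\ref{prop:line} gives the lower bound. Otherwise, let $\beta_1\in(0,\beta_0)$ solve $\rho(\beta_1)=c_1$, and put $\beta'=\max\{\beta,\beta_1\}$. Apply Proposition~\ref{prop:critical} with $\beta'$ and the horizon $T'=(\log2-\ent(\beta'))/\eps^2\le T$. The two resulting instances belong to $\cI(\eps,T)$ and give an estimator the same input. Hence $\Rest\gtrsim\rho(\beta')=\min\{c_1,\rho(\beta)\}$.

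For the last assertion, take $m=2$ and $k=1$ in Proposition~\ref{prop:family}. By Claim~\ref{claim:stat}, the statistic $f^0$ is balanced for both $p^0$ and $p^1$, with means $1-\eps$ and $\eps$. Any estimate is at least $1/2-\eps$ away from one of these.
\end{proof}

\begin{corollary}[List size]\label{cor:list}
Fix $K\ge2$ and $\theta>0$ with $e^\theta\notin\ZZ$. Let $T=\theta/\eps^2$ and $\eps\to0$. Consider maps from $(\shat,f)$ to lists of numbers, one of which is within $o(1)$ of $\EE_pf$, uniformly over $(p,\shat)\in\cI(\eps,T)$ and $f\in\cF_K(p)$. The least possible list size is $m=\lfloor e^\theta\rfloor$.
\end{corollary}

\begin{proof}
Since $\theta<\log(m+1)$, we can fix $w\in(0,1/2]$ with $\kl{1-w/2}{1/(m+1)}>\theta$. Let $s=C_1\rho(w)=o(1)$. By Lemma~\ref{lem:conc}, \eqref{eq:kl} and data processing, the interval $[\EE_pf-s,\EE_pf+s]$ has mass more than $1/(m+1)$ under the law of $\fhat_\tau$ under $\nu$. Choose a maximal family of disjoint closed intervals of length $2s$, each with mass more than $1/(m+1)$. There are at most $m$ of them, and one meets the interval above. Its midpoint is within $2s$ of $\EE_pf$, so the midpoints form a valid list.

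For the converse, assume $m\ge2$. Since $\log m<\theta$, Proposition~\ref{prop:family} applies with $k=1$ for small $\eps$. By periodicity, $f=\sum_{a=0}^{m-1}\frac a{m-1}\psi_a$ is balanced for every $p^i$. Its mean under $p^i$ is $\frac i{m-1}+O(\eps^2)$. Fewer than $m$ numbers cannot approximate all these values to within $o(1)$.
\end{proof}

\begin{remark}[Prescribed families of statistics]
Suppose that a family $\cF$ is given in advance, with the promise that $\cF\subset\cF_K(p)$. Output any $q$ with $(q,\shat)\in\cI(\eps,T)$ and $\cF\subset\cF_K(q)$. Then $|\EE_qf-\EE_pf|\le2\Rest$ for all $f\in\cF$. The gap between Theorems~\ref{thm:samp} and~\ref{thm:est} is therefore caused by the sampler not knowing which statistics belong to $\cF_K(p)$.
\end{remark}

\section{Technical lemmas}\label{app:tech}

The first lemma is a weighted form of \cite[Lemma B.7]{GMRR}.

\begin{lemma}\label{lem:mix}
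Let $p=\sum_kw_kq_k$ be a finite mixture, and let $f$ be a nonconstant balanced statistic. Then
\[
C_P(p;f)\le\frac{\sum_kw_kC_P(q_k)\Var_{q_k}(f)}{\sum_kw_k\Var_{q_k}(f)} .
\]
\end{lemma}

\begin{proof}
Balance gives $\Var_p(f)=\sum_kw_k\Var_{q_k}(f)$ and $\Cov_p(f,g)=\sum_kw_k\Cov_{q_k}(f,g)$. The $k$th covariance has absolute value at most $(C_P(q_k)\Var_{q_k}(f)\,\EE_{q_k}\|\nabla g\|^2)^{1/2}$. Apply Cauchy--Schwarz to the sum over $k$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $X$ be a finite mixture of Gaussians $\normal(\mu_k,s_k)$ on $\RR$, with $s_k\ge0$, and let $p=\Law(X+G)$. Then $\nabla\log p_t$ is Lipschitz, uniformly in $t\ge0$.
\end{lemma}

\begin{proof}
Constants in this proof depend on the mixture. With $Z_t=e^{-t}X+G$, we have $(\log p_t)''(z)=-1+e^{-2t}\Var(X\mid Z_t=z)$. The conditional law of $X$ is its tilt by $\exp(ax-bx^2/2)$, where $a=e^{-t}z$ and $b=e^{-2t}\in(0,1]$.

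After tilting, component $k$ has variance $u_k=s_k/(1+bs_k)$, mean $u_ka+O(1)$, and unnormalized log-weight $u_ka^2/2+O(1+|a|)$. If $s_k=s_l$, the means of components $k$ and $l$ differ by $O(1)$. If $s_k\ne s_l$, then $|u_k-u_l|$ is bounded below uniformly in $b$. The product of their normalized weights is then $O(e^{-ca^2})$, while their means differ by $O(1+|a|)$. The conditional variance is therefore bounded uniformly in $a$ and $b$.
\end{proof}

\end{document}
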